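# Geometric Rounding with Entanglement: Dimension-Free Quantum Correlated Sampling Stops at Two Parties

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric rounding lets any number of parties with nearby probability vectors draw the same sample without communication, with an error that does not depend on the dimension. Two entangled parties can do the same with nearby measurements or nearby quantum states. We prove that three cannot.

In the measurement problem, each of $k$ parties receives $d$ orthonormal vectors in a space of unrestricted dimension. Under a hidden matching, corresponding vectors have inner product at least $r$, and the parties must select corresponding vectors. For fixed $k\ge2$ and $0<r<1$, we show that the optimal worst-case success probability with entanglement is $d^{1-k/p-o(1)}$, where $p=\max\{2,1+(k-1)r\}$. Thus entanglement improves the exponent exactly when $r<1/(k-1)$. The main tool is a sharp Gaussian hypercontractive inequality for tensor products of positive matrices, valid in the semidefinite order for exponents at least two.

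In the state problem, each party knows a pure state of $k$ registers of dimension $d$ to within distance $\delta$. We show that the worst-case fidelity attainable without communication is at most $100k^2d^{2-k}/\delta^2$. For qubits this determines the tolerable $\delta$ up to a factor polynomial in $k$.

## 1. Introduction

Correlated sampling asks separated parties to sample from similar distributions in such a way that their samples usually coincide. It is a basic step in hashing [5], in the rounding of linear programs [20] and in parallel repetition [14]. The geometric rounding algorithm (GRA) of Ge et al. [13] solves it with one random point of the simplex. Their analysis of combinatorial auctions computes the probability that a whole group of fractional points is rounded to a given vertex. The rounding therefore has two useful features: it serves any number of parties, and its error is independent of the dimension.

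There are two well-known quantum versions. In the first, the distributions refer to different orthonormal bases, that is, to measurements that need not commute. Kempe, Regev and Toner [17] give a dimension-free sampler for two entangled parties, and deduce that the entangled value of a unique game can be approximated by semidefinite programming. Without entanglement, a loss that grows with the number of outcomes is unavoidable [18, 8]. This difference gives nearly optimal violations of Bell inequalities [6].

In the second version, two parties have slightly different descriptions of an entangled state and must produce that state. Dinur, Steurer and Vidick [10] give a dimension-free protocol. It has become a standard tool for the parallel repetition of entangled games [27, 15]. A recent sampler of Song has infidelity $O(\delta)$ for descriptions at distance $\delta$; see [15, Fact 2.22].

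These protocols are for two parties. We ask whether a quantum rounding can keep both features of the GRA. For $d$ outcomes and measurements that are aligned to within $\varepsilon$, the known two-party methods leave room for any three-party error between order $\varepsilon$ and order $\sqrt{\varepsilon\log d}$.

General techniques do not decide the question. Adding a third prover is known to restrict entangled strategies [26, 16], but the general bound of [16] deteriorates polynomially with the number of questions. The classical impossibility proof uses hypercontractivity, and its conclusion is false for two entangled parties. Matrix-valued hypercontractivity for Schatten norms [3] does not distinguish two parties from three.

We answer the question in the negative for both versions. The parties act on separate tensor factors, and the size of their shared state is unrestricted.

1. For sampling measurements, we determine the optimal exponent for every fixed number $k$ of parties and every fixed alignment $r\in(0,1)$ (Theorem 1). If $r\ge1/(k-1)$, it is attained by a geometric rounding that uses no entanglement. Otherwise it is attained by entangled pairs placed along a cycle.

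2. For fixed $k\ge3$ and alignment $1-\varepsilon$ with $\varepsilon\ge1/d$, the optimal error is $\Theta(\min\{1,\sqrt{\varepsilon\log d}\})$, with or without entanglement (Theorem 2). We also obtain unique games whose entangled value falls from $1-O(\varepsilon)$ to at most $d^{-2\varepsilon/3}$ when a third prover is added (Corollary 11).

3. We extend the multilinear form of Nelson's inequality to tensor products of positive matrices, with no loss in the exponents provided they are at least two (Theorem 7). This proviso is necessary, and it explains why two parties are exceptional.

4. For sampling states, we bound the fidelity by $100k^2d^{2-k}/\delta^2$ (Theorem 12). Constant fidelity requires $(k-2)\log_2d-O(\log(k/\delta))$ bits of broadcast (Corollary 13).

To our knowledge these bounds for three or more entangled parties are new. The bounds without entanglement follow established methods [23, 18, 8] and are included to prove tightness.

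Section 2 defines the measurement problem and gives the rounding algorithms. Section 3 proves the matrix inequality and the optimality of the algorithms. Section 4 treats states, and Section 5 lists open problems.

## 2. The geometric rounding and the sampling of measurements

Let $\Delta_d$ be the probability simplex on $[d]=\{1,\dots,d\}$. The GRA draws independent unit exponentials $T_1,\dots,T_d$ and rounds $x\in\Delta_d$ to the index minimizing $T_a/x_a$. Index $a$ is chosen with probability $x_a$. The intersection formula of [13, Lemma 3] implies that

$$
\Pr[x^1,\dots,x^k\text{ are rounded alike}]\ \ge\ \frac{\sum_a\min_jx^j_a}{\sum_a\max_jx^j_a}. \tag{1}
$$

In particular, two points $x,x'$ are separated with probability at most $\|x-x'\|_1$. See [2] for the optimality of (1) when $k=2$.

The GRA relies on the parties having the same coordinate axes. We now remove this assumption. A *frame* is an orthonormal tuple $U=(u_1,\dots,u_d)$ in $\mathbb R^n$. An *instance* consists of frames $U^1,\dots,U^k$ and permutations $\pi_1,\dots,\pi_k$ of $[d]$. It is *$r$-aligned* if

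$$
\langle u^i_{\pi_i(a)},u^j_{\pi_j(a)}\rangle\ge r\qquad\text{for all }a,i,j.
$$

Party $j$ sees only $U^j$ and outputs $b_j\in[d]$. Its *hidden label* is $\pi_j^{-1}(b_j)$. The parties *agree* if all their hidden labels are equal.

A protocol may depend on $k,d,r,n$ and may use unlimited shared randomness. Given that randomness, the parties share a state on a tensor product of finite-dimensional spaces, chosen independently of the inputs. Party $j$ measures its factor with positive semidefinite matrices $P^j_b(U^j)$, $b\in[d]$, which sum to the identity. All dependence on inputs is assumed measurable. Define

$$
A^*(k,d,r)=\inf_{n\ge d}\ \sup_{\text{protocols}}\ \inf_{r\text{-aligned instances}}\Pr[\text{agreement}].
$$

Let $A(k,d,r)$ be the same quantity for protocols without entanglement.

**Theorem 1.** *Fix $k\ge2$ and $0<r<1$. Put $q=1+(k-1)r$ and $p=\max\{2,q\}$. As $d\to\infty$,*

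$$
d^{1-k/p-o(1)}\le A^*(k,d,r)\le d^{1-k/p},\qquad
d^{1-k/q-o(1)}\le A(k,d,r)\le d^{1-k/q}.
$$

*The upper bounds hold for every $d$.*

**Theorem 2.** *There is an absolute constant $C$ such that, for $k\ge3$, $d\ge3$ and $0<\varepsilon<1$,*

$$
\tfrac1{25}\min\{1,\sqrt{\varepsilon\ln d}\}\ \le\ 1-A^*(k,d,1-\varepsilon)\ \le\ 1-A(k,d,1-\varepsilon)\ \le\ Ck\sqrt{\varepsilon\ln(d/\varepsilon)}.
$$

This section proves the algorithmic halves of both theorems. The algorithms ignore the order of the vectors in a frame, so in their analysis we take every $\pi_j$ to be the identity.

### 2.1 Rounding with shared randomness

We allow each frame to carry weights $x\in\Delta_d$. An input is then a spectral decomposition of the density matrix $\sum_ax_au_au_a^{\mathsf T}$. Theorems 1 and 2 need only uniform weights.

The algorithm combines the Gaussian thresholds of Charikar, Makarychev and Makarychev [8] with the continuous form of the GRA, also known as the Poisson functional representation [21]. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Given $0<\mu<1/2$, choose $t$ so that a standard normal variable exceeds $t$ with probability $\mu$. We say that $g$ *accepts* $u$ if $\langle g,u\rangle\ge t$.

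**Algorithm: The lifted GRA.**

1. Draw a shared Poisson process $(T_\ell,g_\ell)$ on $\mathbb R_+\times\mathbb R^n$ with intensity $dT\,d\gamma$.
2. Each party sets $w_a(g)=x_a\mathbf 1[g\text{ accepts }u_a]/\mu$ and $w=\sum_aw_a$.
3. It selects the point minimizing $T_\ell/w(g_\ell)$. Using private coins, it outputs $a$ with probability $w_a(g_\ell)/w(g_\ell)$.

**Lemma 3.** *The vector selected by a party has density $w$ with respect to $\gamma$, and its output has distribution $x$. The event that all parties select the same point, located at $g$, has density at least*

$$
\min_jw^j(g)\Big/\int\max_jw^j\,d\gamma .
$$

*Proof.* Suppose every $w^j(g)$ is positive. A point $(T,g)$ is selected by all parties exactly when no other point $(T',g')$ satisfies $T'<T\max_j(w^j(g')/w^j(g))$. This has probability $e^{-TL(g)}$, where

$$
L(g)=\int\max_j\frac{w^j(g')}{w^j(g)}\,d\gamma(g').
$$

Integration over $T$ gives the density $1/L(g)$, which is at least the stated quantity. For one party it equals $w(g)$, since $\int w\,d\gamma=1$. Finally, $\int w_a\,d\gamma=x_a$. ∎

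**Lemma 4.** *Let $d\ge3$, $0<\varepsilon<1$ and $\mu=\varepsilon/d$. If two weighted frames satisfy $\sum_a\sqrt{x_ax'_a}\langle u_a,u'_a\rangle\ge1-\varepsilon$, their outputs differ with probability $O(\sqrt{\varepsilon\ln(d/\varepsilon)})$.*

*Proof.* Put $\Lambda=\sum_a\int|w_a-w'_a|\,d\gamma$. By Lemma 3, different points are selected with probability at most $\Lambda$.

Suppose the same point $g$ is selected. The outputs then differ with probability at most

$$
\frac12\sum_a\Big|\frac{w_a}{w}-\frac{w'_a}{w'}\Big|+\sum_a\frac{w_a}{w}\Big(1-\frac{w_a}{w}\Big).
$$

The density of this event is at most $w$, and it vanishes where $w'=0$. Integrated against it, the first term is at most $\Lambda$. The second is at most

$$
\sum_a\int w_a\,\mathbf 1[g\text{ accepts some }u_b,\ b\ne a]\,d\gamma\le d\mu=\varepsilon,
$$

because orthogonal vectors are accepted independently. The total error is therefore at most $2\Lambda+\varepsilon$.

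Let $\phi_a$ be the angle between $u_a$ and $u'_a$, and project $g$ onto a plane containing them. The projection has length at least $t$ with probability $e^{-t^2/2}$. Given its length, the two sets of accepting directions are equal arcs offset by $\phi_a$. Hence exactly one of the two vectors is accepted with probability at most $(\phi_a/\pi)e^{-t^2/2}=O((1+t)\mu\phi_a)$. It follows that

$$
\Lambda\le\|x-x'\|_1+O(1+t)\sum_a\sqrt{x_ax'_a}\,\phi_a .
$$

The hypothesis gives $\sum_a\sqrt{x_ax'_a}\ge1-\varepsilon$ and $\sum_a\sqrt{x_ax'_a}(1-\cos\phi_a)\le\varepsilon$. By Cauchy–Schwarz, both $\|x-x'\|_1$ and $\sum_a\sqrt{x_ax'_a}\,\phi_a$ are $O(\sqrt\varepsilon)$. Since $t\le\sqrt{2\ln(1/\mu)}$, the lemma follows. ∎

Comparing each party with party 1 gives the last inequality of Theorem 2. A different threshold gives the lower bound on $A$ in Theorem 1.

**Lemma 5.** *Fix $k\ge2$ and $0<r<1$. With uniform weights and $\mu=1/d$, the lifted GRA agrees on every $r$-aligned instance with probability at least $d^{1-k/q-o(1)}$, uniformly in $n$.*

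The proof is a Gaussian tail computation and is given in the Appendix.

### 2.2 Rounding with entanglement

Let two parties share $\Phi_n=n^{-1/2}\sum_ie_i\otimes e_i$. Each measures its half with the projections $u_au_a^{\mathsf T}$ of its own frame and one further outcome, "none". A party sees label $a$ with probability $1/n$. Both see $a$ with probability $\langle u_a,u'_a\rangle^2/n$.

If they repeat this experiment and each outputs the first label it sees, they agree with probability at least $r^2/(2-r^2)$, in the limit of many repetitions. This is the rounding of [17]. For more parties we use the same experiment differently.

**Algorithm: The cycle rounding.**

1. Put $\lambda=(2kd)^{-1/2}$. Create a link between parties $j$ and $j+1$ for each $j$ modulo $k$. When $k=2$ there are two links.
2. On each link, share an independent Poisson number of copies of $\Phi_n$, with mean $\lambda n$.
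3. Each party measures all its halves as above. If exactly one label occurs on both of its links, it outputs that label. Otherwise it outputs a uniformly random label.

**Lemma 6.** *For $r>0$, the cycle rounding agrees on every $r$-aligned instance with probability at least $\frac12\big(r^4/(8k)\big)^{k/2}d^{1-k/2}$.*

*Proof.* The counts of the various pairs of outcomes, over all links, are independent Poisson variables. Fix $a$. The pair $(a,a)$ occurs on every link with probability at least $(1-e^{-\lambda r^2})^k\ge(\lambda r^2/2)^k$.

A given party sees a given label $b\ne a$ on both links with probability at most $\lambda^2$. So with probability at least $1-kd\lambda^2=1/2$, this happens for no party and no $b\ne a$. This event does not involve the counts of $(a,a)$, and is independent of the first one. When both events occur, every party outputs $a$. Summing over $a$ proves the bound. ∎

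Lemmas 5 and 6 together give the lower bound on $A^*$ in Theorem 1.

## 3. Limits of entangled rounding

We write $X\preceq Y$ when $Y-X$ is positive semidefinite. Powers of positive matrices are defined by the functional calculus.

**Theorem 7.** *Let $Y_1,\dots,Y_k$ be jointly Gaussian standard vectors in $\mathbb R^m$, with $\mathbb E[Y_iY_j^{\mathsf T}]=r_{ij}I$ for $i\ne j$. Suppose that*

$$
p_j\ge\max\Big\{2,\ 1+\sum_{i\ne j}|r_{ij}|\Big\}\qquad\text{for every }j.
$$

*Then all bounded measurable functions $f_j$ with positive semidefinite matrix values satisfy*

$$
\mathbb E\Big[\bigotimes_{j=1}^kf_j(Y_j)\Big]\ \preceq\ \bigotimes_{j=1}^k\big(\mathbb E[f_j(Y_j)^{p_j}]\big)^{1/p_j}. \tag{2}
$$

For scalar functions, (2) holds without the requirement $p_j\ge2$. That is the multilinear form of Nelson's inequality [23, 9]. In the matrix case, the special case of a common correlation $r$ and an integer exponent $1+(k-1)r$ can be obtained by inserting the concavity theorems of Lieb [22] and Ando [1] into Finner's argument [12]. We need exponents close to $k$ that are not integers.

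Our proof follows Neveu's martingale method [24]. The new step is a second-derivative estimate, which we derive from the following theorem of Epstein [11] (see also [7]):

> For $p\ge1$ and a fixed matrix $B$, the function $M\mapsto\operatorname{tr}\big[(BM^{1/p}B^*)^p\big]$ is concave on positive definite matrices.

Let $M$ be positive definite, $E$ Hermitian and $p\ge2$. Put $F(s)=(M+sE)^{1/p}$. With all derivatives taken at $s=0$, define the Hermitian matrices

$$
G=F^{-1/2}F'F^{-1/2},\qquad K=-\frac1{p-1}F^{-1/2}F''F^{-1/2}. \tag{3}
$$

For scalars $K=G^2$. For matrices, $K\succeq G^2$ can fail, but a weaker statement survives.

**Lemma 8.** *Every density matrix $\sigma$ satisfies $\operatorname{tr}(\sigma K)\ge\operatorname{tr}(\sigma^{1/2}G\sigma^{1/2}G)$. In particular, $K\succeq0$.*

*Proof.* By continuity we may assume that $\sigma$ is invertible. Let $S=\sigma^{1/p}$, and work in an eigenbasis of $S$, with eigenvalues $\alpha_a$. Put

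$$
B=S^{1/2}F(0)^{-1/2},\qquad Z(s)=BF(s)B^*.
$$

At $s=0$ we have $Z=S$, $Z'=S^{1/2}GS^{1/2}$ and $Z''=-(p-1)S^{1/2}KS^{1/2}$.

By Epstein's theorem, $\operatorname{tr}Z(s)^p$ is concave near $s=0$. The divided-difference formula for its second derivative gives

$$
0\ \ge\ \operatorname{tr}(S^{p-1}Z'')+\sum_{a,b}\frac{\alpha_a^{p-1}-\alpha_b^{p-1}}{\alpha_a-\alpha_b}\,|Z'_{ab}|^2,
$$

where the quotient is a derivative when $\alpha_a=\alpha_b$. That is,

$$
(p-1)\operatorname{tr}(\sigma K)\ \ge\ \sum_{a,b}\frac{\alpha_a^{p-1}-\alpha_b^{p-1}}{\alpha_a-\alpha_b}\,\alpha_a\alpha_b\,|G_{ab}|^2 .
$$

Since $p-1\ge1$, we have $\sinh((p-1)z)/\sinh z\ge p-1$ for $z\neq0$. Taking $e^{2z}=\alpha_a/\alpha_b$ shows that the quotient is at least $(p-1)(\alpha_a\alpha_b)^{(p-2)/2}$. Therefore

$$
\operatorname{tr}(\sigma K)\ge\sum_{a,b}(\alpha_a\alpha_b)^{p/2}|G_{ab}|^2=\operatorname{tr}(\sigma^{1/2}G\sigma^{1/2}G).\qquad∎
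$$

This weaker bound suffices when the matrices belong to different parties.

**Lemma 9.** *Let $(G_1,K_1)$ and $(G_2,K_2)$ be any two pairs of the form (3), possibly with different exponents. Then*

$$
\pm2\,G_1\otimes G_2\ \preceq\ K_1\otimes I+I\otimes K_2 .
$$

*Proof.* Take a unit vector with Schmidt decomposition $v=\sum_a\sqrt{\lambda_a}\,e_a\otimes e'_a$, and let $\sigma_1,\sigma_2$ be its reduced states. In the Schmidt bases,

$$
\begin{aligned}
2|\langle v,(G_1\otimes G_2)v\rangle|
&=2\Big|\sum_{a,b}\sqrt{\lambda_a\lambda_b}\,(G_1)_{ab}(G_2)_{ab}\Big|\\
&\le\sum_{i=1}^2\sum_{a,b}\sqrt{\lambda_a\lambda_b}\,|(G_i)_{ab}|^2
=\sum_{i=1}^2\operatorname{tr}(\sigma_i^{1/2}G_i\sigma_i^{1/2}G_i).
\end{aligned}
$$

By Lemma 8, this is at most $\operatorname{tr}(\sigma_1K_1)+\operatorname{tr}(\sigma_2K_2)=\langle v,(K_1\otimes I+I\otimes K_2)v\rangle$. ∎

*Proof of Theorem 7.* Write $Y_j=W_j(1)$, where the $W_j$ are standard Brownian motions in $\mathbb R^m$ with cross-variation $r_{ij}I\,dt$. Let $\mathcal F_t$ be their joint filtration. Fix $\eta>0$ and put

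$$
M_j(t)=\mathbb E[f_j(Y_j)^{p_j}+\eta I\mid\mathcal F_t],\qquad X(t)=\bigotimes_jM_j(t)^{1/p_j}.
$$

Each $M_j$ is a bounded martingale with $M_j\succeq\eta I$. For $t<1$ it is a smooth function of $(t,W_j(t))$. Hence $dM_j=\sum_{\ell=1}^mE_{j\ell}\,dW_{j\ell}$ with Hermitian $E_{j\ell}$.

Define $G_{j\ell}$ and $K_{j\ell}$ by (3) from $M_j$, $E_{j\ell}$ and $p_j$, and let them act on the $j$th tensor factor. By Itô's formula, the drift of $X$ is

$$
\frac12\sum_{\ell=1}^mX^{1/2}\Big(2\sum_{i<j}r_{ij}G_{i\ell}G_{j\ell}-\sum_j(p_j-1)K_{j\ell}\Big)X^{1/2}.
$$

Lemma 9, the positivity of the $K_{j\ell}$ and the hypothesis on $p_j$ give

$$
2\sum_{i<j}r_{ij}G_{i\ell}G_{j\ell}\ \preceq\ \sum_{i<j}|r_{ij}|(K_{i\ell}+K_{j\ell})\ \preceq\ \sum_j(p_j-1)K_{j\ell}.
$$

So the drift is negative semidefinite. For every vector $v$, the process $\langle v,X(t)v\rangle$ is then a bounded local supermartingale on $[0,1)$, and hence a supermartingale. Thus $\mathbb EX(t)\preceq X(0)$.

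As $t\uparrow1$, martingale convergence gives $M_j(t)\to f_j(Y_j)^{p_j}+\eta I$ almost surely. We apply bounded convergence and then let $\eta\downarrow0$. ∎

### 3.1 Optimality of the rounding algorithms

Our hard instances are randomly permuted noisy tuples, as in the reduction of Raghavendra and Steurer [25]. Fix $s\in[0,1]$. Let $Y^1,\dots,Y^k$ be standard Gaussian $n\times d$ matrices whose corresponding entries have pairwise correlation $s$, independently over positions. Put

$$
O(Y)=Y(Y^{\mathsf T}Y)^{-1/2}.
$$

Choose independent uniform permutations $\pi_j$. Party $j$ receives the frame $\pi_j\cdot O(Y^j)$, in which column $a$ has been moved to position $\pi_j(a)$. Call this distribution $\mathcal D_{n,s}$.

**Lemma 10.** *If $r<s$, an instance from $\mathcal D_{n,s}$ is $r$-aligned with probability tending to one as $n\to\infty$. For every $n\ge d$, every protocol agrees on $\mathcal D_{n,s}$ with probability at most $d^{1-k/p}$, where $p=\max\{2,1+(k-1)s\}$. Without entanglement one may take $p=1+(k-1)s$.*

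*Proof.* By the law of large numbers, $(Y^i)^{\mathsf T}Y^j/n$ tends to $I$ if $i=j$ and to $sI$ otherwise. Hence $O(Y^i)^{\mathsf T}O(Y^j)\to sI$ in probability for $i\ne j$. This proves the first claim.

For the second claim, condition on the shared randomness, and let $\tau$ be the shared state. Define

$$
f_{j,a}(Y)=\mathbb E_\pi\,P^j_{\pi(a)}(\pi\cdot O(Y)). \tag{4}
$$

For each $Y$, these matrices form the measurement that produces the hidden label of party $j$. For every fixed $\pi$, the frame $\pi\cdot O(Y)$ has the same law as $O(Y)$. Consequently

$$
\mathbb E f_{j,a}(Y)=\frac1d\sum_b\mathbb E\,P^j_b(O(Y))=\frac Id .
$$

Since $0\preceq f_{j,a}\preceq I$, we also have $\mathbb Ef_{j,a}^p\preceq I/d$. Theorem 7 now gives

$$
\Pr[\text{agreement}]=\sum_a\operatorname{tr}\Big(\tau\,\mathbb E\bigotimes_jf_{j,a}(Y^j)\Big)\le d\cdot d^{-k/p}.
$$

Without entanglement the functions (4) are scalar, and the scalar form of (2) applies. ∎

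*Proof of Theorem 1.* The lower bounds were proved in Section 2. For the upper bounds, apply Lemma 10 with $s>r$, let $n\to\infty$, and then let $s\downarrow r$. ∎

**Remark.** For a common correlation $r\in(0,1)$ and a common exponent $p\ge1$, the condition of Theorem 7 is also necessary. If (2) held with a smaller $p$, the argument above would contradict Lemma 5 or Lemma 6 at an alignment slightly below $r$.

Lemma 10 alone gives an error of order $\varepsilon\ln d$ for small $\varepsilon$. To reach the square root we use the rotation argument of Kindler and O'Donnell [19]. It needs a triangle inequality for disagreement, which the third party supplies, as in Toner's work on monogamy [26].

*Proof of Theorem 2.* Only the first inequality remains. Fix a protocol and consider parties 1, 2 and 3, with the measurements (4). Let $D(\theta)$ be the probability that a random ordered pair of them produces different hidden labels when their Gaussian matrices have correlation $\cos\theta$. This probability does not depend on the input of the remaining party.

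Let $Z,Z'$ be independent Gaussian matrices and put $Y(\phi)=Z\cos\phi+Z'\sin\phi$. Give $Y(0)$, $Y(\theta)$ and $Y(\theta+\theta')$ to the three parties in random order. If the first and last labels differ, one of them differs from the middle label. Therefore

$$
D(\theta+\theta')\le D(\theta)+D(\theta'). \tag{5}
$$

Next let $0\le\theta\le1$, so that $\cos\theta\ge1/2$ and $1-\cos\theta\ge3\theta^2/8$. By Lemma 10, the three parties agree on $\mathcal D_{n,\cos\theta}$ with probability at most

$$
d^{\,1-3/(1+2\cos\theta)}\le d^{-2(1-\cos\theta)/3}\le d^{-\theta^2/4}.
$$

When three labels are not all equal, at least two of the three pairs differ. Hence $D(\theta)\ge\frac23(1-d^{-\theta^2/4})$.

Put $\theta_0=(\ln d)^{-1/2}<1$. On $[\theta_0/2,\theta_0]$ we have $D\ge\frac23(1-e^{-1/16})\ge1/25$. If $0<\theta\le\theta_0$, then $\lfloor\theta_0/\theta\rfloor\theta$ lies in this interval, and (5) gives

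$$
D(\theta)\ge\frac{\theta}{25\,\theta_0}.
$$

Finally take $\theta=\min\{\sqrt\varepsilon,\theta_0\}$. The $k$ parties fail on $\mathcal D_{n,\cos\theta}$ with probability at least $D(\theta)\ge\frac1{25}\min\{1,\sqrt{\varepsilon\ln d}\}$. Since $\cos\theta>1-\varepsilon$, these instances are $(1-\varepsilon)$-aligned with probability tending to one. ∎

### 3.2 Unique games with three provers

In a three-prover unique game with alphabet $[d]$, the verifier draws three questions and three permutations $\pi_j$ from a finite distribution. It accepts the answers $b_j$ if the labels $\pi_j^{-1}(b_j)$ coincide. Ignoring one prover leaves an ordinary unique game.

**Corollary 11.** *For all $d\ge2$ and $0<\varepsilon\le1/2$, there is a three-prover unique game with alphabet $[d]$ and entangled value at most $d^{-2\varepsilon/3}$, whose restriction to any two provers has entangled value $1-O(\varepsilon)$.*

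*Proof.* Draw an instance from $\mathcal D_{n,1-\varepsilon}$ and replace each frame by the nearest member of a finite net of frames. These members are the questions. For large $n$ and a fine net, the questions are $(1-2\varepsilon)$-aligned with probability at least $1-\varepsilon$. The two-party rounding of Section 2.2 therefore wins each restricted game with probability $1-O(\varepsilon)$.

A strategy for the three-prover game is also a protocol on $\mathcal D_{n,1-\varepsilon}$. By Lemma 10, it wins with probability at most $d^{1-3/(3-2\varepsilon)}\le d^{-2\varepsilon/3}$. ∎

## 4. Sampling quantum states

We turn to the $k$-party version of the problem in [10]. Let $d\ge2$ now denote the local dimension, and put $N=d^k$. The target is a unit vector $\psi\in(\mathbb C^d)^{\otimes k}$. Party $j$ receives the classical description of a unit vector $\psi_j$ with $\|\psi_j-\psi\|\le\delta$. It applies a channel, depending on $\psi_j$, to its part of the shared state, and outputs one register of dimension $d$.

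If $\rho$ is the joint output, the fidelity is $\langle\psi,\rho\psi\rangle$. Let $F^*(k,d,\delta)$ be the supremum over protocols of the worst-case fidelity.

**Theorem 12.** *For $k\ge2$, $d\ge2$ and $0<\delta\le1$,*

$$
1-11\big(k\delta\,d^{k/2}\big)^{2/3}\ \le\ F^*(k,d,\delta)\ \le\ \frac{100k^2}{\delta^2d^{k-2}} .
$$

Thus the largest $\delta$ that permits fidelity $1/2$ lies between $\Omega(d^{-k/2}/k)$ and $O(kd^{1-k/2})$. It tends to zero with $d$ as soon as $k\ge3$. For qubits it is $2^{-k/2}$ up to a factor polynomial in $k$.

The idea of the upper bound is to write the target as a sum of vectors, each of which is independent of the inputs of all parties but one. A single party has little influence on the overlap of the output with such a vector.

*Proof.* **Upper bound.** Let $g,z_1,\dots,z_k$ be independent standard complex Gaussian vectors in $\mathbb C^N$, normalized by $\mathbb Egg^*=I$. Put $s=\delta/4$ and

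$$
y_j=g+sz_j,\qquad\psi=g/\|g\|,\qquad\psi_j=y_j/\|y_j\|.
$$

Let $\rho=\rho(y_1,\dots,y_k)$ be the output, averaged over the shared randomness. On random vectors $v$, define the seminorm $\|v\|_\rho=(\mathbb E\langle v,\rho v\rangle)^{1/2}$.

The covariance of $(y_1,\dots,y_k)$ is $\Sigma\otimes I$, where $\Sigma=\mathbf 1\mathbf 1^{\mathsf T}+s^2I$. Set

$$
\xi_j=\sum_i(\Sigma^{-1})_{ji}\,y_i\quad(1\le j\le k),\qquad\xi_0=g-\sum_{j=1}^k\xi_j .
$$

For $j\ge1$, the covariance $\mathbb E\xi_jy_i^*$ is $I$ if $i=j$ and $0$ otherwise. So $\xi_j$ is independent of $(y_i)_{i\ne j}$. Moreover $\mathbb E\xi_j\xi_j^*=(\Sigma^{-1})_{jj}I\preceq s^{-2}I$.

Similarly $\mathbb E\xi_0y_i^*=0$ for all $i$. So $\xi_0$ is independent of all the inputs, and its covariance is at most that of $g$. Hence $\|\xi_0\|_\rho\le1$.

Let $\rho_{-j}$ be the partial trace of $\rho$ over register $j$. Since there is no communication, $\rho_{-j}$ depends only on $(y_i)_{i\ne j}$. Averaging the conjugates of $\rho$ by the $d^2$ Weyl operators on register $j$ gives $(I_j/d)\otimes\rho_{-j}$. One of these operators is the identity, so

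$$
\rho\preceq d\,(I_j\otimes\rho_{-j}).
$$

By independence,

$$
\|\xi_j\|_\rho^2\le d\,s^{-2}\,\mathbb E\operatorname{tr}(I_j\otimes\rho_{-j})=d^2/s^2 .
$$

The triangle inequality now gives

$$
\|g\|_\rho\le1+kd/s\le5kd/\delta. \tag{6}
$$

We may assume $N\ge2(k+4)$, since otherwise the claimed bound exceeds one. Each of $\|g\|^2$ and $\|z_j\|^2$ has mean $N$ and variance $N$. By Chebyshev's inequality, with probability at least $1-(k+4)/N\ge1/2$ we have $\|g\|^2\ge N/2$ and $\|z_j\|^2\le2N$ for all $j$. On this event,

$$
\|\psi_j-\psi\|\le2s\|z_j\|/\|g\|\le\delta .
$$

A protocol with worst-case fidelity $F$ therefore satisfies $\|g\|_\rho^2\ge FN/4$. Together with (6), this proves the upper bound.

**Lower bound.** Fix $\eta>0$ and a finite $\eta$-net of the unit sphere of $\mathbb C^N$. The parties share one copy of every state in the net. For a unit vector $\varphi$, let $x(\varphi)$ be the distribution of the net point nearest to $\varphi+\eta z/\sqrt N$, where $z$ is a standard complex Gaussian vector. Party $j$ rounds $x(\psi_j)$ by the GRA, with shared exponentials, and outputs its register of the selected copy.

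Let $\chi$ be the net point to which the same exponentials round $x(\psi)$. The net point nearest to a vector $v$ is within $2\|v-\psi\|+\eta$ of $\psi$. Therefore

$$
\mathbb E\big[1-|\langle\psi,\chi\rangle|^2\big]\le\mathbb E\|\psi-\chi\|^2\le9\eta^2 .
$$

The Gaussians defining $x(\psi)$ and $x(\psi_j)$ have total variation distance at most $\delta\sqrt N/\eta$. By (1), all parties select $\chi$ except with probability $2k\delta\sqrt N/\eta$. The fidelity is at least $1-9\eta^2-2k\delta\sqrt N/\eta$. Take $\eta=(k\delta\sqrt N)^{1/3}$. ∎

**Corollary 13.** *Suppose the parties may also broadcast at most $c$ classical bits in total, interactively. If their worst-case fidelity is at least $1/2$, then*

$$
c\ge(k-2)\log_2d-2\log_2(k/\delta)-8 .
$$

*Proof.* Pad all transcripts to $c$ bits, and guess one uniformly with shared randomness. Each party performs its local operations as if the guess were the actual transcript, and sends nothing. If $\rho$ is the output of the original protocol, the new output $\rho'$ satisfies $\rho'\succeq2^{-c}\rho$. Indeed, the branches in which every party's own messages match the guess sum to $2^{-c}\rho$. Theorem 12 gives $2^{-c-1}\le100k^2d^{2-k}/\delta^2$. ∎

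For comparison, $(k-1)\log_2d+O(1)$ bits suffice to prepare $\psi_1$ with probability $0.99$ even if the other parties know nothing, by remote state preparation [4]. Party 1 applies the $d\times d^{k-1}$ coefficient matrix of $\psi_1$ as a filter to its halves of maximally entangled states. Each attempt succeeds with probability $d^{1-k}$, and party 1 announces a successful one. So for fixed $k$ and small fixed $\delta$, the approximate descriptions held by the other parties save at most $\log_2d+O(1)$ bits over this protocol.

## 5. Concluding Remarks

The geometric rounding is dimension-free for any number of parties. Its quantum counterparts are dimension-free only for two. For measurements, three or more entangled parties with well-aligned inputs obtain the same exponent as the lifted GRA does with shared randomness alone.

Several questions remain. For three-party states, Theorem 12 places the tolerable error between orders $d^{-3/2}$ and $d^{-1/2}$, and we have not closed this gap. The upper bound uses only the absence of signalling, so finer properties of quantum strategies may improve it. We also do not know the sharp analogue of Theorem 7 on the Boolean cube. Finally, Corollary 11 rules out a three-prover extension of the rounding of [17], but it does not settle the computational complexity of three-prover entangled unique games.

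## APPENDIX

### Proof of Lemma 5

All implicit constants and $o(1)$ terms depend only on $k$ and $r$. With $\mu=1/d$ we have $t^2=(2+o(1))\ln d$, and $w^j(g)$ is the number of vectors of $U^j$ accepted by $g$.

Let $\mathcal E_a$ be the event that $g$ accepts all of $u^1_a,\dots,u^k_a$. On this event $\min_jw^j\ge1$. Also $\int\max_jw^j\,d\gamma\le k$. Lemma 3 therefore gives

$$
\Pr[\text{agreement}]\ \ge\ \frac1k\sum_a\mathbb E_{g\sim\gamma}\Big[\frac{\mathbf 1_{\mathcal E_a}}{w^1(g)\cdots w^k(g)}\Big]. \tag{7}
$$

Fix $a$. The variables $\langle g,u^j_a\rangle$ are standard normal with pairwise correlations at least $r$. By Slepian's inequality, $\Pr[\mathcal E_a]$ is at least its value when the covariance matrix is $R=(1-r)I+r\mathbf 1\mathbf 1^{\mathsf T}$. We have $\mathbf 1^{\mathsf T}R^{-1}\mathbf 1=k/q$. Integrating the corresponding density over $[t,t+1]^k$ yields

$$
\Pr[\mathcal E_a]\ge\exp\Big(-\frac{kt^2}{2q}-O(t)\Big)=d^{-k/q-o(1)} .
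$$

Let $\Pi$ be the orthogonal projection onto the span of $u^1_a,\dots,u^k_a$. Its rank is at most $k$, so $\Pr[\|\Pi g\|>\sqrt{2k}\,t]\le d^{-2k+o(1)}$. Hence the event

$$
\mathcal E'_a=\mathcal E_a\cap\{\|\Pi g\|\le\sqrt{2k}\,t\}
$$

still has probability at least $d^{-k/q-o(1)}$. It is determined by $\Pi g$.

Condition on a value of $\Pi g$ for which $\mathcal E'_a$ holds. For each party $j$, orthonormality gives $\sum_b\|\Pi u^j_b\|^2\le k$. So at most $kt^4$ of its vectors have $\|\Pi u^j_b\|>t^{-2}$. For any other vector, $\langle g,u^j_b\rangle$ is conditionally Gaussian, with mean at most $\sqrt{2k}/t$ and variance at most one. For large $d$, it is accepted with probability at most

$$
\Pr\big[N(0,1)\ge t-\sqrt{2k}/t\big]=O(1/d).
$$

The conditional expectation of each $w^j(g)$ is therefore $O(t^4)$.

The function $(s_1\cdots s_k)^{-1}$ is convex on the positive orthant. By Jensen's inequality, each summand of (7) is at least $\Pr[\mathcal E'_a]/O(t^{4k})\ge d^{-k/q-o(1)}$. Summing over the $d$ labels proves the lemma. ∎
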